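# A convex ore body of uniform grade has at most one gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Open-pit mines are planned from a sequence of nested pits, obtained by varying a penalty on the material removed. The sequence may jump. These jumps, known as gaps, obstruct pushback design and cause the fractional values in the critical multiplier solution of the scheduling LP. We ask which deposits have gaps. Assume a flat surface and the same convex slope cone at every point. We prove that if the deposit is a convex body of uniform grade, or has a concave grade beneath a flat barren cover, then the nested pits of the continuous model are convex and jump at most once, from the empty pit to the first one. Now discretize such a deposit into $n$ blocks, with a fixed horizon and one capacity constraint per period. If the mine is profitable and the first pit fits in the first period, the relative integrality gap is $O(n^{-1/3})$. In contrast, an affine grade on a convex body can already produce two gaps.

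**Keywords:** open pit mining, nested pits, integrality gap, convexity.

## 1 Introduction

A block model assigns a profit $p_b$ and a resource consumption $q_b$ to each block of a mine. A *closure* is a set of blocks containing all predecessors of its members. With one resource, capacities $c_1,\dots,c_T>0$ and discount factor $\rho\in(0,1)$, the production scheduling problem is

$$
\max \sum_{t=1}^T\rho^t\,p\cdot(\chi^t-\chi^{t-1})\quad\text{s.t.}\quad q\cdot(\chi^t-\chi^{t-1})\le c_t,\quad 0=\chi^0\le\chi^1\le\dots\le\chi^T, \tag{1}
$$

where each $\chi^t$ is the indicator vector of a closure.

Chicoisne et al. [6] solve the LP relaxation of (1) with their Critical Multiplier Algorithm. It uses the closures maximizing $p-\mu q$, which are nested as $\mu$ varies (Lerchs and Grossmann [12], Matheron [13]). Each $\chi^t$ is a convex combination of two consecutive ones, so it is fractional only on their difference. That this difference can be very large is the *gapping problem* of mine planning. Nevertheless, on the mines tested in [6], rounding comes within a few percent of the LP bound.

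The literature mostly treats gaps as a difficulty to be worked around; see Meagher et al. [14] for a survey. Here we ask whether the shape of the deposit can rule them out.

The question belongs to the continuous model of a mine. Alvarez et al. [3] prove existence of optimal pits in such a model, and Ekeland and Queyranne [8] obtain them by optimal transportation. Griewank and Strogies [10] derive duality results under an additional assumption called convex-likeness. We are not aware of a result that limits the number of gaps from the geometry of the ore.

Write points as $y=(x,z)\in\mathbb R^2\times\mathbb R$, where $z$ is the depth below a flat surface. Slopes are given by an arbitrary fixed convex cone. Let $g(y)$ be the grade, measured as value per unit volume relative to barren rock. We consider two kinds of deposit.

- **(U)** *A convex body of uniform grade.* Here $g=\mathbf 1_K$, where $K\subset\{z\ge0\}$ is compact and convex with nonempty interior.
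- **(C)** *A concave grade under a flat cover.* Here $g=0$ for $z\le a$ and $g=h$ for $z>a$, where $a>0$, $h:\mathbb R^3\to\mathbb R$ is concave, and $\{g>0\}$ is bounded.

The nested pits $P_\lambda$ maximize $\int_P(g-\lambda)$ for $\lambda>0$, and a *gap* is a discontinuity of $\lambda\mapsto P_\lambda$. If the ore is buried, one gap is unavoidable, because the first profitable pit must reach it. We show that in cases (U) and (C) there is no other gap, and that all nested pits are convex.

The closest results we know concern Cheeger sets. Alter, Caselles and Chambolle [2] and Alter and Caselles [1] show that the nonempty minimizers of perimeter minus a multiple of volume, inside a convex body, are convex and unique. Gallo et al. [9] recently gave a sharp Minkowski inclusion between these minimizers. Those theorems do not apply here, since the cost of reaching ore is a volume extending all the way to the surface. We do borrow from elliptic equations the idea that Minkowski combinations of subsolutions are subsolutions (Korevaar [11], Alvarez, Lasry and Lions [4], Salani [15]). From Monge's problem we borrow the decomposition into rays (Caffarelli et al. [5]). The main new step is an inequality that averages entire rays of two pit walls.

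Section 2 proves the result for the continuous model (Theorem 2.8). Section 3 applies it to block models of these deposits. There we bound the integrality gap of (1) in terms of the first pit alone, obtain a guarantee for the Expected-Time ordering of [6], and show that (U) and (C) cannot be merged into one hypothesis.

## 2 Methodology

The wall of a pit consists of straight rays of maximal slope. Section 2.2 shows that in an optimal pit the ore on almost every ray pays for the waste above it. Section 2.3 shows that this balance survives when two pits are averaged. Section 2.4 uses the averages to enlarge an optimal pit without losing value.

### 2.1 The continuous model

Let $B\subset\mathbb R^2$ be a convex body with $0$ in its interior. Let $\gamma$ be its gauge and $\gamma^\circ$ its support function. The point $(x',z')$ precedes $(x,z)$ if $\gamma(x'-x)\le z-z'$. A *profile* is a function $u:\mathbb R^2\to\mathbb R$ such that

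$$u(x)-u(x')\le\gamma(x'-x)\qquad\text{for all }x,x'.$$

A *pit* is a compactly supported profile $f\ge0$, identified with the open set $\{0<z<f(x)\}$. Convergence of pits means uniform convergence. A nonempty compact set $A\subset\mathbb R^3$ generates the profile

$$u_A(x)=\max\{z'-\gamma(x-x'):(x',z')\in A\}$$

and the pit $u_A^+=\max(u_A,0)$. A pit is *optimal for* $\varphi$ if it maximizes the integral of $\varphi$.

**Proposition 2.1.** *Consider locally bounded measurable functions $\varphi$ for which $\{\varphi\ge0,\ z>0\}$ lies in a fixed bounded set.*

*(a) There is a smallest and a largest optimal pit for $\varphi$.*

*(b) If $\varphi'\le\varphi$, every optimal pit for $\varphi'$ lies in the largest one for $\varphi$. If $\varphi'<\varphi$ everywhere, it lies in the smallest.*

*(c) If $\varphi_j\to\varphi$ in $L^1_{\rm loc}$ and $B_j\to B$, optimal pits for $(\varphi_j,B_j)$ have a subsequence converging to an optimal pit for $(\varphi,B)$.*

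*Proof.* Intersecting with the pit generated by the closure of $\{\varphi\ge0,\ z>0\}$ discards only negative material. The Arzelà–Ascoli theorem therefore gives existence and compactness. Let $f,f'$ be optimal for $\varphi\ge\varphi'$. Comparing $f'$ with $f\cap f'$ and $f$ with $f\cup f'$ gives

$$0\le\int_{f'\setminus f}\varphi'\le\int_{f'\setminus f}\varphi\le0 .$$

So $f\cup f'$ is optimal for $\varphi$, $f\cap f'$ is optimal for $\varphi'$, and $f'\subset f$ if $\varphi'<\varphi$. This proves (a) and (b). For (c), note that if $f$ is a pit for $B$ and $0<\vartheta<1$, then $\vartheta f$ is a pit for $B_j$ when $j$ is large. □

Let $P_\lambda$, with profile $f_\lambda$, be the largest optimal pit for $g-\lambda$. By Proposition 2.1 it is nonincreasing and left-continuous in $\lambda$. Let $\lambda^*$ be the supremum of the average of $g$ over nonempty pits, and assume $\lambda^*>0$. We call $P^*=P_{\lambda^*}$ the *first pit*.

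For $\varepsilon\ge0$ define a poorer deposit $g^\varepsilon$ as follows. In case (U), it is the indicator of the set $K_\varepsilon$ of centres of closed $\varepsilon$-balls contained in $K$. In case (C), it is $g-\varepsilon\mathbf 1_{\{z>a\}}$. In case (U) we also set $a=0$.

Call an instance *regular* if $\partial B$ is smooth with positive curvature and, in addition, $K\subset\{z>0\}$ in case (U), or $h<0$ on a layer $a\le z\le a'$ with $a'>a$ in case (C). Sections 2.2 and 2.3 assume regularity.

A *value function* is a function $\varphi=g^\varepsilon-\lambda$ with $\lambda>0$, and with $\lambda<1$ in case (U). In a regular instance it is upper semicontinuous, and $L=\{\varphi\ge0\}$ is a compact convex subset of $\{z>a\}$.

### 2.2 A local condition: Balancing the wall

Let $u=u_A$. Say that $x$ is *downhill* from $x'$ if $u(x)-u(x')=\gamma(x'-x)$. In that case $u$ is affine between the two points. A *ray* is a maximal nondegenerate segment or half-line of this kind. Since $B$ is strictly convex, two consecutive downhill steps have the same direction. Hence an interior point of a ray lies on no other ray. Every $x$ with $(x,u(x))\notin A$ has another point downhill from it.

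Let $\Omega$ be the set of interior points of rays. For $x\in\Omega$, let $e(x)\in\partial B$ be the uphill direction, and put $X_t(x)=x-te(x)$. Let $\ell(x)$ be the value of $t$ at the downhill end of the ray. With $y=(x,u(x))$ and $d=(-e(x),1)$, the graph of $u$ over the ray consists of points $y+td$, and $y+\ell d\in A$.

For a bounded Borel function $w\ge0$ vanishing outside $\Omega\cap\{u>0\}$, define

$$\Psi_w(x)=\int w(X_{-t}(x))\,dt ,$$

where the integral runs over the part of the ray uphill from $x$. The following facts are standard in transport theory [5].

**Proposition 2.2.** *On $\Omega$ we have $e=\nabla\gamma^\circ(-\nabla u)$, and $e$ is approximately differentiable almost everywhere. Let $k$ be the trace of its derivative. The endpoints of rays form a null set. For every bounded Borel function $F$,*

$$
\int_\Omega F\,\Psi_w\,dx=\int_\Omega w(x)\int_0^{\ell(x)}F(X_t(x))\,|1-tk(x)|\,dt\,dx. \tag{2}
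$$

*Proof.* Suppose the ray of $x$ extends a parameter distance $1/j$ in both directions. The profile inequality gives, for all $v$,

$$1/j-\gamma(e/j+v)\le u(x+v)-u(x)\le\gamma(e/j-v)-1/j .$$

Thus $|u(x+v)-u(x)+\nabla\gamma(e)\cdot v|\le C_j|v|^2$, which gives the formula for $e$. For two such points $x,x'$ it also gives

$$|(\nabla u(x)-\nabla u(x'))\cdot v|\le C_j'(|v|^2+|x-x'|^2).$$

Taking $|v|=|x-x'|$ shows that $e$ is Lipschitz on the closed set of such points. These sets cover $\Omega$. So $e$ is approximately differentiable almost everywhere, and each $X_t$ maps null sets to null sets.

The Borel sets $\{\ell=t\}$ are disjoint, so they are null along some sequence $t_j\downarrow0$. Their images under $X_{t_j}$ cover the downhill endpoints. The same argument applies to uphill endpoints.

Since $e$ takes values in a curve, its derivative has rank at most one. The Jacobian of $X_t$ is therefore $|1-tk|$. Moreover $X_t$ is injective on $\{\ell>t\}$. The area formula and Fubini's theorem give (2). □

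Call a Borel set $D\subset\Omega\cap\{u>0\}$ *descending* if it contains $X_t(x)$ whenever $x\in D$ and $0<t<\ell(x)$. We say that $u=u_A$ is *balanced* for $\varphi$ if $A\subset\{\varphi\ge0\}$ and

$$\int_D\varphi(x,u(x))\,dx\ge0\qquad\text{for every descending }D.$$

This property is preserved when $\varphi$ increases.

Let $\varphi$ be a value function with $A\subset L$. Consider the open set

$$W=\{x:u(x)>0,\ (x,u(x))\notin L\},$$

over which the wall lies in waste. Almost all of $W$ lies in $\Omega$. Near a point of $W$, the maximizers $x'$ in the definition of $u_A(x)$ stay away from $x$. So $u$ is locally semiconvex on $W$.

By Alexandrov's theorem, at almost every $x\in W$ the function $u$ has a second-order expansion whose matrix $M$ is also the derivative of $\nabla u$. At such a point,

$$
k=-\zeta\cdot M\zeta,\qquad\text{where }\ \zeta\zeta^{\mathsf T}=D^2\gamma^\circ(-\nabla u(x)). \tag{3}
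$$

The profile $u$ is at least the cone generated by $y+\ell d$, with equality at $x$. For that cone, (3) gives $1/\ell$. Hence $k\ell\le1$.

**Proposition 2.3.** *Let $\varphi$ be a value function and $A\subset L$. Then $u_A$ is balanced for $\varphi$ if and only if, for almost every $x\in W$,*

$$
\int_0^{\ell}\varphi(y+td)\,(1-kt)\,dt\ge0. \tag{4}
$$

*Proof.* Take $F(x)=\varphi(x,u(x))$ on $\{u>0\}$, and let $G(x)$ be the inner integral in (2). On $\{u>0\}\setminus W$ we have $G\ge0$, since both $y$ and $y+\ell d$ lie in the convex set $L$.

The superlevel sets of $\Psi_w$ are descending. If $u$ is balanced, then $\int wG=\int F\Psi_w\ge0$ for all $w$, which gives (4).

Conversely, assume (4), let $D$ be descending, and put $\Psi=\Psi_{\mathbf 1_D}$. For $w=j\,\mathbf 1_{D\cap\{\Psi<1/j\}}$ we have $\Psi_w=\min(j\Psi,1)$. Letting $j\to\infty$ in (2) gives $\int_{\{\Psi>0\}}F\ge0$. The sets $D$ and $\{\Psi>0\}$ differ by at most one point per ray. This difference is null, by (2) with $F=1$ and $w$ its indicator. □

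**Proposition 2.4.** *Every nonempty optimal pit for a value function $\varphi$ equals $u_A^+$ for some $u_A$ that is balanced for $\varphi$.*

*Proof.* Let $f$ be the pit, $A=\{(x,z)\in L:z\le f(x)\}$ and $u=u_A$. Then $u^+\le f$ and $\varphi<0$ between the two, so $f=u^+$.

Let $S$ be a compact subset of a descending set $D$. Let $S'$ be the set of points downhill from $S$, including $S$ itself. Consider the profile

$$u_r(x)=\min\Big\{u(x),\ \min_{x'\in S}\big[u(x')+\gamma(x'-x)\big]-r\Big\}.$$

We have $0\le u-u_r\le r$. The difference equals $r$ on $S'$, and at each point outside $S'$ it vanishes for small $r$.

The pit $u_r^+$ is no better than $f$. Divide this inequality by $r$ and let $r\downarrow0$. Upper semicontinuity and Fatou's lemma give $\int_{S'}\varphi(x,u(x))\,dx\ge0$. Up to endpoints of rays, $S\subset S'\subset D$. Letting $S$ exhaust $D$ completes the proof. □

### 2.3 The main step: Averaging two pits

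Fix $s\in(0,1)$ and put $s_0=1-s$, $s_1=s$. Sums run over $i=0,1$.

#### 2.3.1 The single ray case

Call $(k_0,k_1;k)$ *compatible* if

$$k\Big(\sum s_i\xi_i\Big)^2\le\sum s_ik_i\xi_i^2\qquad\text{for all }\xi_0,\xi_1\in\mathbb R.$$

We will match two rays at equal quantiles of their area elements $(1-k_it)\,dt$. Part (b) below says that, under this matching, the averaged ray gives more weight to its deeper points, where the ore is.

**Proposition 2.5.** *Let $(k_0,k_1;k)$ be compatible.*

*(a) Let $t_i\ge0$ and $t=\sum s_it_i$, with $k_it_i<1$ and $kt<1$. Then $\big(\frac{k_0}{1-k_0t_0},\frac{k_1}{1-k_1t_1};\frac{k}{1-kt}\big)$ is compatible.*

*(b) Let $\ell_i>0$, with $k_i\ell_i\le1$ and $k\sum s_i\ell_i\le1$. Put $m_i=\int_0^{\ell_i}(1-k_it)\,dt$, and define $\theta_i:[0,1]\to[0,\ell_i]$ by*

$$\int_0^{\theta_i(v)}(1-k_it)\,dt=m_iv .$$

*Let $\theta=\sum s_i\theta_i$. Then $\omega=(1-k\theta)\theta'$ is nondecreasing on $[0,1)$, and $\omega(0)=\sum s_im_i$.*

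*Proof.* For $t\ge0$ and $kt<1$,

$$\frac{k\xi^2}{1-kt}=\max_{\tau\in\mathbb R}\big[k(\xi+t\tau)^2-t\tau^2\big].$$

If $\xi=\sum s_i\xi_i$, compatibility bounds the bracket by $\sum s_i[k_i(\xi_i+t_i\tau)^2-t_i\tau^2]$. Maximizing each term gives (a).

For (b), differentiate $(1-k_i\theta_i)\theta_i'=m_i$ and apply (a) with $t_i=\theta_i$ and $\xi_i=\theta_i'$:

$$\theta''=\sum s_i\frac{k_i\theta_i'^2}{1-k_i\theta_i}\ge\frac{k\theta'^2}{1-k\theta}.$$

This is the inequality $\omega'\ge0$. Finally, $\theta_i'(0)=m_i$. □

Suppose that a bounded function $\psi$ is negative on $[0,v^*)$ and nonnegative on $(v^*,1]$, and that $\int_0^1\psi\ge0$. Then $v^*<1$, and part (b) yields

$$
\int_0^1\psi\,\omega\ \ge\ \omega(v^*)\int_0^1\psi\ \ge\ \omega(0)\int_0^1\psi . \tag{5}
$$

#### 2.3.2 Extension to the whole wall

A ray of the averaged pit may come from exceptional rays of the original pits, on which (4) is not known. To handle this we use Jensen's lemma [7, Lemma A.3]. It states that if a semiconvex function $\Phi$ has a strict local maximum at a point, then, for every $r>0$, the following set has positive measure: the points within distance $r$ at which $\Phi$ plus some linear function of norm at most $r$ has a local maximum.

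**Proposition 2.6.** *Let $u_0=u_{A_0}$ and $u_1=u_{A_1}$ be balanced for the value functions $\varphi_0=g-\lambda$ and $\varphi_1=g^\varepsilon-\lambda$. Let $A=\sum s_iA_i$. Then $u=u_A$ is balanced for $\varphi=g^{s\varepsilon}-\lambda$.*

*Proof.* Let $L_i=\{\varphi_i\ge0\}$. Convexity of $K$, or concavity of $h$, gives $A\subset\sum s_iL_i\subset L$. Convexity of $\gamma$ gives

$$
u\Big(\sum s_ix_i\Big)\ge\sum s_iu_i(x_i)\qquad\text{for all }x_0,x_1. \tag{6}
$$

Fix $x\in W\cap\Omega$ at which (3) holds, with data $y,d,\ell,M,k$. We prove (4) at $x$.

*Step 1: splitting the point.* Write $y+\ell d=\sum s_i\bar y_i$ with $\bar y_i\in A_i$. We choose $t_i>0$ with $\sum s_it_i=\ell$ so that $y_i=\bar y_i-t_id$ has positive depth and lies outside $L_i$.

If $u(x)\le a$, take both $y_i$ at the depth of $y$. If $u(x)>a$, let $t_i^-$ be the largest $t$ with $\bar y_i-td\in L_i$, and let $t_i^+>t_i^-$ be the value at which this line reaches depth $a$. Since $y\notin L$ and $u(x)>a$,

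$$\sum s_it_i^-<\ell<\sum s_it_i^+ .$$

So we can take $t_i\in(t_i^-,t_i^+)$, and then both $y_i$ have depth greater than $a$.

Write $y_i=(x_i,z_i)$. Then $u_i(x_i)\ge z_i$ and $\sum s_iy_i=y$, so (6) forces $u_i(x_i)=z_i$. Thus $x_i$ lies in the waste set $W_i$ of $u_i$, and (6) is tight at $(x_0,x_1)$.

*Step 2: finding two balanced rays.* Let $Q_j$ be the second-order Taylor polynomial of $u$ at $x$, with $M$ replaced by $M+I/j$. By (6), the function

$$\Phi_j(x_0',x_1')=\sum s_iu_i(x_i')-Q_j\Big(\sum s_ix_i'\Big)-\frac1j\sum|x_i'-x_i|^2$$

has a strict local maximum at $(x_0,x_1)$, and it is semiconvex nearby. Apply Jensen's lemma with $r=1/j$. From the resulting set choose $(x_0^j,x_1^j)$ so that (3) and (4) hold for $u_i$ at $x_i^j$.

The first-order conditions give $\nabla u_i(x_i^j)\to\nabla u(x)$, so the ray directions converge to $d$. The second-order conditions give, with $v=\sum s_iv_i$,

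$$\sum s_i\,v_i\cdot M_i^jv_i\le v\cdot(M+I/j)v+\frac2j\sum|v_i|^2 .$$

The matrices $M_i^j$ are bounded above by this inequality and below by semiconvexity. Pass to a subsequence along which they converge, and along which the numbers $\ell$ and $k$ of $u_i$ at $x_i^j$ converge to $\ell_i$ and $k_i$.

Taking $v_i=\xi_i\zeta$ in the limit shows that $(k_0,k_1;k)$ is compatible. Also $y_i+\ell_id\in A_i$, $\ell_i>0$ and $k_i\ell_i\le1$. Upper semicontinuity and Fatou's lemma give

$$
\int_0^{\ell_i}\varphi_i(y_i+td)(1-k_it)\,dt\ge0. \tag{7}
$$

Put $\bar\ell=\sum s_i\ell_i$. Since $y+\bar\ell d\in A$, we have $\bar\ell\le\ell$, and the integrand of (4) is nonnegative on $[\bar\ell,\ell]$. It suffices to prove (4) with upper limit $\bar\ell$.

*Step 3: crossing the cover.* Let $b=\max(a-u(x),0)$, which is zero in case (U). All three value functions equal $-\lambda$ for $0\le t<b$, and $b<\ell_i$.

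Move the three starting points by $bd$, shorten the lengths by $b$, and replace $k$ by $k/(1-kb)$ and $k_i$ by $k_i/(1-k_ib)$. We keep the same names for the new data, which are compatible by Proposition 2.5(a). Dividing (7) by the old factor $1-k_ib$ gives

$$\int_0^{\ell_i}\varphi_i(y_i+td)(1-k_it)\,dt\ge\Gamma(k_i)\ge0,\qquad\text{where }\ \Gamma(k)=\lambda b\,(1+bk/2).$$

Take $\theta_i,\theta,\omega$ from Proposition 2.5(b), and put

$$\psi_i(v)=\varphi_i(y_i+\theta_i(v)d),\qquad \psi(v)=\varphi(y+\theta(v)d).$$

We know that $\int\psi_i\ge\Gamma(k_i)/m_i$, and we must show that $\int\psi\,\omega\ge\Gamma(k)$. Each $\psi_i$ is first negative and then nonnegative, because $L_i$ is convex and contains the end of the ray but not its start.

*Step 4: the two deposits.* In case (U), $\int\psi_i\ge0$ implies that $y_i+\theta_i(v)d\in L_i$ for all $v\ge1-\lambda$. Hence $\psi\ge\mathbf 1_{[1-\lambda,1]}-\lambda$. Applying (5) to the right-hand side gives $\int\psi\,\omega\ge0=\Gamma(k)$.

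In case (C), concavity gives $\psi\ge\sum s_i\psi_i$ on $(0,1]$. Let $\xi_i=(\omega(0)/m_i)^{1/2}$. Convexity of $m\mapsto m^{-1/2}$ gives $\sum s_i\xi_i\ge1$. By (5) and compatibility,

$$\int\psi\,\omega\ \ge\ \sum s_i\xi_i^2\,\Gamma(k_i)\ \ge\ \Big(\sum s_i\xi_i\Big)^2\Gamma(k)\ \ge\ \Gamma(k).$$

The last step uses $\Gamma(k)\ge0$, which holds because $\Gamma(k)$ is a positive multiple of the integral of the old weight $1-kt$ over $[0,b]$. □

### 2.4 Assembling the pieces

We no longer assume regularity.

**Proposition 2.7.** *Fix $0<\lambda_-<\lambda_+<\lambda_1<\lambda^*$ and $\varepsilon>0$. Let $Q$ be the smallest optimal pit for $g^\varepsilon-\lambda_1$. There is $c>0$ such that*

$$
(1-s)P_\lambda+sQ\subset P_{\lambda+cs}\qquad\text{for all }\lambda\in(\lambda_-,\lambda_+),\ s\in(0,1), \tag{8}
$$

*where the left side is a Minkowski combination of sets.*

*Proof.* First suppose that the instance is regular. We may assume $Q\ne\emptyset$, and then $P_\lambda\supset Q$ is nonempty too. Write $P_\lambda=u_{A_0}^+$ and $Q=u_{A_1}^+$ as in Proposition 2.4. Let $u_t$ be generated by $A_t=(1-t)A_0+tA_1$, and put $\sigma=s\varepsilon$. By Proposition 2.6, $u_t$ is balanced for $g^\sigma-\lambda$ whenever $s\le t\le1$.

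We claim that there are $c\in(0,\lambda_1-\lambda_+)$, $r_0>0$ and a function $\varphi'$ such that all these $u_t$ are balanced for $\varphi'$ and, on a bounded region containing their pits,

$$
\varphi'(x,z)\le g(x,z-r)-\lambda-cs\qquad\text{for }0\le r\le r_0. \tag{9}
$$

Here $c$ depends only on $\lambda_\pm,\lambda_1,\varepsilon$ and on a common upper bound $H$ for $g$, for the depth of $\{g>0\}$, and for the lengths $|d|$.

In case (C), take $\varphi'=(1+\sigma/H)(g^\sigma-\lambda)$. Both in and under the cover, $\varphi'\le g-\lambda-\sigma\lambda/H$. By regularity and continuity of $h$, we have $g(x,z-r)\ge g(x,z)-\sigma\lambda/(2H)$ for small $r$. So (9) holds if $c\le\varepsilon\lambda_-/(2H)$.

In case (U), take $\varphi'=g^{\sigma/2}-\lambda-cs$ and $r_0=\sigma/2$, so that (9) holds. We check balance by Proposition 2.3. Consider a ray starting outside $K_{\sigma/2}$ and satisfying (4) for $g^\sigma-\lambda$. Let $\Lambda(\tau)$ be the share of its area element that lies in $[\tau,\ell]$. Since the density is monotone and $\ell\le H$,

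$$-\Lambda'\ge\min(\Lambda,1-\Lambda)/H .$$

Where the ray enters $K_\sigma$ we have $\Lambda\ge\lambda$. It enters $K_{\sigma/2}$ at least $\sigma/(2H)$ earlier. At that point,

$$\Lambda\ge\min\{\lambda_1,\ \lambda+\lambda_-(1-\lambda_1)\sigma/(2H^2)\}.$$

This is at least $\lambda+cs$ for a suitable $c$, which proves the claim.

Let $f=f_{\lambda+cs}$. Proposition 2.1(b) gives $u_1\le f$. Suppose that $u_t\le f+r_0$ for some $t\in[s,1]$. Replacing $f$ by $\max(f,u_t)$ changes the integral of $g-\lambda-cs$ by

$$\int_0^{r_0}\int_{D_r}\big[g(x,u_t(x)-r)-\lambda-cs\big]\,dx\,dr,\qquad D_r=\{u_t-r>f\}.$$

The set $D_r\cap\Omega$ is descending for $u_t$, because $f$ increases no faster than $u_t$ along a ray. At almost every other point of $D_r$ we have $(x,u_t(x))\in A_t$, where $\varphi'\ge0$. By (9), the change is nonnegative. As $f$ is the largest optimal pit, $u_t\le f$.

The map $t\mapsto u_t$ is Lipschitz in the uniform norm. Decreasing $t$ from $1$ to $s$ in finitely many small steps therefore gives $u_s\le f$. Together with (6), this is (8).

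For a general instance, approximate $B$ by smooth bodies of positive curvature. Lower $K$ by $1/j$, or replace $h$ by $\min\{h,\,j(z-a)-1\}$. These instances are regular and admit the same $c$. Apply (8) to them at a level $\lambda'\in(\lambda_-,\lambda)$, and pass to a subsequence using Proposition 2.1(c). The limits of the two pits on the left contain $P_\lambda$ and $Q$, and the limit on the right lies in $P_{\lambda'+cs}$. Now let $\lambda'\uparrow\lambda$, using left-continuity and the fact that the left side of (8) is open. □

**Theorem 2.8.** *Let the deposit be of type (U) or (C), with $\lambda^*>0$.*

*(a) For $0<\lambda<\lambda^*$, the optimal pit for $g-\lambda$ is unique and convex.*

*(b) The map $\lambda\mapsto f_\lambda$ is locally Lipschitz on $(0,\lambda^*)$ in the uniform norm. The pits tend to the convex pit $P^*$ as $\lambda\uparrow\lambda^*$, and are empty for $\lambda>\lambda^*$.*

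*In particular there is at most one gap. There is exactly one if $\{g>0\}$ has positive distance from the surface.*

*Proof.* Every optimal pit for $g-\lambda_1$ is nonempty, since $\lambda_1<\lambda^*$. By Proposition 2.1(c), the pit $Q$ in (8) is nonempty for small $\varepsilon$. Fix $(x_1,z_1)\in Q$. Then (8) gives

$$f_{\lambda+cs}\big((1-s)x+sx_1\big)\ge(1-s)f_\lambda(x).$$

The profiles are uniformly Lipschitz with uniformly bounded supports, so $0\le f_\lambda-f_{\lambda+cs}\le Cs$. This is the Lipschitz bound.

Every optimal pit for $g-\lambda$ lies between $P_{\lambda'}$ and $P_\lambda$ for all $\lambda'>\lambda$. Hence it equals $P_\lambda$.

Next, (8) gives $(1-s)P_\lambda+sQ\subset P_\lambda$. Letting $\varepsilon\downarrow0$ replaces $Q$ by $P_{\lambda_1}$, and letting $\lambda_1\downarrow\lambda$ replaces it by $P_\lambda$. So $P_\lambda$ is convex. By left-continuity, so is $P^*$.

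Finally, each $P_\lambda$ with $\lambda<\lambda^*$ meets $\{g>0\}$. If this set is buried, the depths of these pits are bounded away from zero, so $P^*\ne\emptyset$. □

## 3 Results for Block Models

Fix a deposit as in Theorem 2.8 and a pit $\Pi$ containing $\{g>0,\ z>0\}$. Divide the ground into cubes of side $\delta$. The blocks are the cubes with centres in $\Pi$, ordered by the precedence of their centres. There are $n=\Theta(\delta^{-3})$ of them. Constants in $O(\cdot)$ may depend on all data except $\delta$.

The boundary of a pit in $\Pi$ meets $O(\delta^{-2})$ cubes. So a closure differs by volume $O(\delta)$ from the pit generated by its centres. Likewise, a pit in $\Pi$ differs by $O(\delta)$ from the closure of blocks centred in it. Writing $V_\lambda(S)=\int_S(g-\lambda)$, the maximum of $V_\lambda$ over closures is thus $V_\lambda(P_\lambda)+O(\delta)$.

### 3.1 The size of later pushbacks

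**Proposition 3.1.** *Uniformly for $\lambda$ in a compact subset of $(0,\lambda^*)$, every closure maximizing $V_\lambda$ differs from $P_\lambda$ by volume $O(\delta^{1/2})$. In this range, consecutive nested closures therefore differ by $O(n^{5/6})$ blocks.*

*Proof.* The pit $Q$ generated by such a closure is within $O(\delta)$ of maximizing $V_\lambda$. Let $\eta=\delta^{1/2}$. Optimality of $P_{\lambda-\eta}$ gives $V_{\lambda-\eta}(Q\setminus P_{\lambda-\eta})\le0$. Removing this set from $Q$ thus raises $V_\lambda$ by at least $\eta\,|Q\setminus P_{\lambda-\eta}|$, so its volume is $O(\eta)$. Symmetrically, $|P_{\lambda+\eta}\setminus Q|=O(\eta)$. By Theorem 2.8(b), $|P_{\lambda-\eta}\setminus P_{\lambda+\eta}|=O(\eta)$ as well. Consecutive nested closures are optimal for a common $\lambda$, which gives the last statement. □

### 3.2 The quality of the LP bound

Let $p_b$ and $q_b$ be the integrals over block $b$ of

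$$p=g-\lambda_0,\qquad q=\alpha+\beta g .$$

Here $0<\lambda_0<\lambda^*$, so that the mine is profitable. We take $\alpha,\beta\ge0$ not both zero, with $\beta=0$ in case (C). The resource may thus be tonnage mined or, in case (U), tonnage processed. For $\lambda\ge\lambda_0$,

$$
p-\mu(\lambda)q=\kappa(\lambda)(g-\lambda),\qquad \mu(\lambda)=\frac{\lambda-\lambda_0}{\alpha+\beta\lambda},\quad \kappa(\lambda)=\frac{\alpha+\beta\lambda_0}{\alpha+\beta\lambda}\le1. \tag{10}
$$

Let $U_t=c_1+\dots+c_t$. The objective of (1) equals $\sum_t\nu_t\,p\cdot\chi^t$, where $\nu_t=\rho^t-\rho^{t+1}$ for $t<T$ and $\nu_T=\rho^T$. Let IP and LP be the values of (1) and of its relaxation. Define

$$E=\int_{P^*}(\lambda^*-g)^+,$$

the penalized cost of the waste in the first pit.

**Theorem 3.2.** *For these block models,*

$$\mathrm{LP}-\mathrm{IP}\ \le\ E\sum_{t:\,U_t<q(P^*)}\nu_t\ +\ O(\delta).$$

*In particular, $\mathrm{IP}/\mathrm{LP}=1-O(n^{-1/3})$ if $c_1\ge q(P^*)$. The same holds for any fixed positive capacities in case (U) if $K$ has a two-dimensional face on the surface.*

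*Proof.* Give each block centred in $P_{\lambda_0}$ the level $\sup\{\lambda:\text{its centre lies in }P_\lambda\}$. List these blocks by decreasing level, breaking ties by increasing depth. This is a topological order.

Cut the list into consecutive periods, closing a period when the next block does not fit. Let $S_t$ be the prefix extracted by period $t$. If $S_t$ is the whole list, put $\lambda(t)=\lambda_0$. Otherwise let $\lambda(t)$ be the level of the next block, and note that $q(S_t)\ge U_t-O(\delta^3)$. In both cases, with $\mu_t=\mu(\lambda(t))$,

$$
\mu_t\,(U_t-q(S_t))=O(\delta^3). \tag{11}
$$

Let $\Delta_t$ be the amount by which $S_t$ fails to maximize $V_{\lambda(t)}$ over closures. If $\lambda(t)<\lambda^*$, continuity of the nested pits shows that $S_t$ contains all blocks centred in $P_{\lambda(t)}$, and only blocks whose centres satisfy $z\le f_{\lambda(t)}(x)$. So $\Delta_t=O(\delta)$.

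If $\lambda(t)=\lambda^*$, then $|S_t\setminus P^*|=O(\delta)$. Since $V_{\lambda^*}(P^*)=0$, we get $\Delta_t\le E+O(\delta)$. If moreover $U_t\ge q(P^*)$, then $q(P^*\setminus S_t)=O(\delta)$. As $g-\lambda^*\le Cq$ pointwise, this improves the bound to $\Delta_t=O(\delta)$.

In any LP solution, $\chi^t$ is a convex combination of closures, by total unimodularity, and $q\cdot\chi^t\le U_t$. By (10) and (11),

$$p\cdot\chi^t\le(p-\mu_tq)\cdot\chi^t+\mu_tU_t\le p(S_t)+\Delta_t+O(\delta^3).$$

Summing with weights $\nu_t$ proves the inequality.

A small multiple of a profitable closure is LP-feasible, so LP is bounded away from zero. If $c_1\ge q(P^*)$, the sum in the statement is empty. If $K$ has a face on the surface, it contains a small pit. Then $\lambda^*=1$, $P^*\subset K$ and $E=0$. □

The Expected-Time ordering of [6] does not need to know the continuous pits. It sorts blocks topologically by increasing $T+1-\sum_t\chi_b^t$, where $\chi$ is the critical multiplier solution.

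**Proposition 3.3.** *Suppose that $\alpha>0$ and $c_1>q(P^*)$. List the support of $\chi^T$ in Expected-Time order and cut it into consecutive periods as above. The resulting schedule has value $(1-O(n^{-1/6}))\,\mathrm{LP}$.*

*Proof.* Each $\chi^t$ is a convex combination of closures $Y_t\subset Y_t'$ that are optimal for one multiplier. Either $q\cdot\chi^t=U_t$, or the multiplier is zero and $Y_t=Y_t'$ is the whole list.

Choose $\bar\lambda\in(\lambda_0,\lambda^*)$ with $q(P_{\bar\lambda})<c_1$. For small $\delta$, Proposition 3.1 and nesting show that all these multipliers lie in $[0,\mu(\bar\lambda)]$. Hence $|Y_t'\setminus Y_t|=O(\delta^{1/2})$.

Blocks of $Y_t$ have expected time at most $t$, and blocks outside $Y_t'$ have expected time at least $t+1$. So some prefix of the list lies between $Y_t$ and $Y_t'$. Its consumption differs by $O(\delta^{1/2})$ from that of the prefix $S_t$ extracted by period $t$. Since $\alpha>0$, so does its volume. Therefore $|p(S_t)-p\cdot\chi^t|=O(\delta^{1/2})$ for every $t$. □

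### 3.3 Further observations

**The bound tolerates erratic grades.** Add to each $p_b$ an independent mean-zero error bounded by $C\delta^3$, which is the order of $p_b$ itself. A closure is determined by its column heights, and neighbouring heights differ by $O(1)$. So there are $\exp(O(\delta^{-2}))$ closures. By Hoeffding's inequality, with probability tending to one, no closure changes its profit by more than $O(\delta^{1/2})$. The inequality of Theorem 3.2 then holds with $O(\delta^{1/2})$ in place of $O(\delta)$.

**A concave grade on a convex body can have two gaps.** Let $B$ be the unit disc, let $N$ be large, and put $\xi=x_1/N$, where $x=(x_1,x_2)$. Take $g=(1+\xi)\mathbf 1_K$ with

$$K=\{0\le\xi\le2,\ \ |x_2|\le N,\ \ 1+9\xi\le z\le2+10\xi\}.$$

The best average grade of a vertical column starting at the surface is the convex function $R(\xi)=(1+\xi)^2/(2+10\xi)$. It satisfies

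$$R(0)=\tfrac12,\qquad R(\tfrac13)=R(1)=\tfrac13,\qquad R(2)=\tfrac9{22}.$$

Let $f$ be optimal for some $\lambda\ge3/8$, so $f\le22$. Let $v(t)$ be its volume in the strip $|x_1-2N/3|\le t$. For $t\le N/3$, replacing $f$ by $\min\{f,(|x_1-2N/3|-t)^+\}$ gains at least $v(t)/24$ and loses at most $3(v(t+22)-v(t))$. Hence $v(t+22)\ge\frac{73}{72}v(t)$. As $v=O(N^2)$, we get $v(23)<1$ for large $N$.

An optimal pit is generated by its ore, and each ore point requires a cone of depth one and volume $\pi/3>1$ directly above it. So $f$ vanishes on the line $\xi=2/3$. It splits into a left and a right part, each optimal on its own side, and each either empty or of volume at least $\pi/3$.

Mining full columns over a fixed range of $\xi$ where $R>\lambda$ earns order $N^2$, while the walls cost $O(N)$. So the right part is nonempty at $\lambda=3/8$, and it is empty for $\lambda>9/22$. The left part is nonempty at $\lambda=9/20$ and empty for $\lambda>1/2$. There is thus one gap in $[3/8,9/22]$ and another in $[9/20,1/2]$, and $P_{3/8}$ is disconnected.

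## 4 Final Remarks

For deposits of type (U) or (C), the gapping problem is confined to the first pit. Beyond it, the nested pits pass through every tonnage up to the ultimate pit, and the one-resource LP bound is asymptotically exact once the first period can absorb $P^*$. This gives a mechanism for the tight bounds reported in [6], although we have not tested how closely those mines fit our hypotheses.

The proof assumes a flat surface and a slope cone that does not vary with position. It does not say how best to mine the inside of $P^*$ when that takes several periods. It would also be useful to know how many gaps a union of several convex lenses can have, and whether the LP remains asymptotically exact when mining and processing capacities are imposed together.
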